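\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Consistency for Community Extraction\\ in Multilayer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayer Extraction searches a multilayer network for sets of vertices that are densely connected in some of its layers. Wilson, Palowitch, Bhamidi and Nobel, who introduced the method, proved that under a two-community block model on $n$ vertices the maximizer of its score misclassifies $O(n^\eps\log n)$ vertices with high probability. We give a short proof of their theorem that uses only the inequalities of Cauchy--Schwarz and Hoeffding. Each candidate set, whatever its size, is compared directly with the community that is over-represented in it. The argument gives a stronger conclusion: outside an event of exponentially small probability, no vertex is misclassified. The same comparison treats the joint optimizer over vertices and layers, and corrects the published description of its layer set.
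\end{abstract}

\section{Introduction}\label{sec:intro}

When the same actors are linked by several kinds of relationship, the data form a \emph{multilayer network}: a list of graphs $G_1,\dots,G_m$, called layers, on one vertex set $[n]=\{1,\dots,n\}$. A group of actors may be tightly knit in some layers and unremarkable in the others. The Multilayer Extraction method of \citet{WPBN} looks for such groups by assigning a score $H(B,L)$ to each vertex set $B$ and layer set $L$, and searching for pairs with a high score.

The main theorem of that paper (its Theorem 2) says that, under a multilayer stochastic block model with two communities, the maximizer of $H(\cdot,L)$ differs from a true community in $O(n^\eps\log n)$ vertices, with an explicit bound on the probability of failure. The proof takes ten lemmas. They include a case analysis of the population score, moment calculations and a bounded-differences inequality for the random score, and an induction over shrinking neighborhoods of the true communities.

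This paper makes three contributions.
\begin{enumerate}
\item We prove the theorem by a single comparison that applies to all candidate sets at once. There is no induction, no preliminary localization of the maximizer, no lower bound of order $n$ on its size, and no separate argument for communities of equal size.
\item The same proof lowers the number of errors to zero, and the probability of failure to $e^{-\alpha n}$ for a constant $\alpha>0$.
\item We deduce a result on the joint vertex-layer optimizer, for which \citet[Theorem 3]{WPBN} sketch a proof. One part of their statement needs a change of hypothesis.
\end{enumerate}

\subsection{Related Work}

The only earlier proof of the main theorem known to us is the original one. We keep one of its ideas: the rank-one identity \eqref{eq:rankone} below is a matrix form of the population calculation in \citet[Lemma 6]{WPBN}. We prove the identity again, and assume no result of that paper.

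For single-layer networks, \citet{BC} gave general conditions under which the maximizer of a score recovers the communities exactly; see also \citet{ZLZ12}, the correction by \citet{BCZLZ}, and \citet{PV}. \citet{ZLZ11} applied this theory to a different extraction score. The proofs in this line of work have two stages. A uniform law of large numbers first places the maximizer near the truth. A local expansion of the score and a union bound organized by Hamming distance then remove the remaining errors. \citet{LA} study a size-normalized scan statistic for submatrices, and likewise begin by ruling out candidates of the wrong size or with little overlap.

The union bound over Hamming distance is a standard device, and we borrow it from this literature. For minimum bisection, where the objective is linear in the edges and all candidates have the same size, it is enough by itself \citep{ABH}. What we add is Lemma \ref{lem:contrast}, a set of elementary inequalities that hold for candidates of every size and at every distance from the truth. They make the one-stage argument available for the Multilayer Extraction score.

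\subsection{Overview of the Paper}

Section \ref{sec:score} recalls the score. Section \ref{sec:consistency} describes the model and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:discussion} comments on the scope of the argument. Appendix \ref{app} contains the proofs of two supporting lemmas.

\section{Scoring a Vertex-Layer Group}\label{sec:score}

Let $x_\ell(u,v)\in\{0,1\}$ record whether $u$ and $v$ are adjacent in layer $\ell$, and let $d_\ell(u)=\sum_v x_\ell(u,v)$. The modularity matrix \citep{Newman} of the layer has entries
\[
M_\ell(u,v):=x_\ell(u,v)-\frac{d_\ell(u)d_\ell(v)}{\sum_{w\in[n]}d_\ell(w)} .
\]
Write $N_B:=\binom{|B|}{2}$. For $B\subseteq[n]$ and nonempty $L\subseteq[m]$, \citet{WPBN} define the set modularity and the multilayer score by
\begin{equation}\label{eq:score}
Q_\ell(B):=\frac{1}{n\sqrt{N_B}}\sum_{u,v\in B:\,u<v}M_\ell(u,v),
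\qquad
H(B,L):=\frac1{|L|}\Big(\sum_{\ell\in L}Q_\ell(B)_+\Big)^2,
\end{equation}
where $y_+=\max\{y,0\}$. We set $Q_\ell(B)=0$ when the formula is undefined, that is, when $|B|\le1$ or the layer has no edges. Note that
\begin{equation}\label{eq:whole}
Q_\ell([n])\ge0 .
\end{equation}
Indeed, if the degrees sum to $D>0$, then $\sum_{u<v}x_\ell(u,v)=D/2\ge\sum_{u<v}d_\ell(u)d_\ell(v)/D$.

\section{Consistency Analysis}\label{sec:consistency}

\subsection{The Multilayer Stochastic Block Model}

The parameters of the model are the number of layers $m$, a vector $\pi=(\pi_1,\pi_2)^T$ of positive numbers with sum one, and symmetric $2\times2$ matrices $P_1,\dots,P_m$ with entries in $(0,1)$. None of them depends on $n$. The vertex set is split into communities $C_1$ and $C_2$ with $|C_1|=\lceil\pi_1n\rceil$, and we write $c_u=i$ when $u\in C_i$. The variables $x_\ell(u,v)$, for $u<v$ and $\ell\in[m]$, are independent Bernoulli variables with means $P_\ell(c_u,c_v)$. There are no loops.

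From now on $Q_\ell$ and $H$ are computed from this random network. We say that an event holds \emph{with exponentially high probability} (w.e.h.p.) if, for some $\alpha>0$ not depending on $n$, its probability is at least $1-e^{-\alpha n}$ for all large $n$. The intersection of a fixed number of such events again holds w.e.h.p.

\subsection{Consistency of the Score}

\begin{definition}
For each layer $\ell$ let
\[
\delta_\ell:=\det P_\ell,\qquad \kappa_\ell:=\pi^TP_\ell\pi,\qquad \lambda_\ell:=\delta_\ell/\kappa_\ell ,
\]
and let $\delta(L)$ and $\kappa(L)$ be the minima of $\delta_\ell$ and $\kappa_\ell$ over $\ell\in L$. For vertex sets, let $d_h(B,C):=|B\triangle C|$ and $\mathtt{Error}(B):=\min\{d_h(B,C_1),d_h(B,C_2)\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $L\subseteq[m]$ be a nonempty layer set with $\delta(L)>0$. Then w.e.h.p.\ every maximizer of $H(\cdot,L)$ equals $C_1$ or $C_2$. In particular, if $\widehat B$ is any maximizer, then for each fixed $\eps\in(0,1)$ and all large $n$,
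\begin{equation}\label{eq:main}
\Prob\Big(\mathtt{Error}(\widehat B)<n^\eps\log n\Big)\ \ge\ 1-\exp\Big\{-\frac{\kappa(L)^2\eps}{32}\,n^\eps(\log n)^{2-\eps}+\log 4|L|\Big\}.
\end{equation}
\end{theorem}

Theorem 2 of \citet{WPBN} asserts \eqref{eq:main} with the error threshold $An^\eps\log n$ and for $\eps\in(0,\eta)$, where $A,\eta>0$ are some constants depending on $\pi_1$ and $\delta(L)$. Theorem \ref{thm:main} therefore contains it, with $A=\eta=1$.

\subsubsection{Consistency of the joint optimizer}

Suppose now that the layer set is optimized as well. For a function $\gamma:[m]\to(0,\infty)$ and nonempty $L\subseteq[m]$, let
\[
H_\gamma(B,L):=\frac1{\gamma(|L|)}\Big(\sum_{\ell\in L}Q_\ell(B)_+\Big)^2,
\qquad
\Lambda_\gamma(L):=\frac1{\gamma(|L|)}\Big(\sum_{\ell\in L}\lambda_\ell\Big)^2 .
\]

\begin{theorem}\label{thm:joint}
Suppose that $\delta_\ell\ge0$ for all $\ell$, and that $L_1:=\{\ell:\delta_\ell>0\}$ is nonempty. Then w.e.h.p.\ every maximizer $(\widehat B,\widehat L)$ of $H_\gamma$ is such that $\widehat B\in\{C_1,C_2\}$ and $\widehat L$ maximizes $\Lambda_\gamma$.
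\end{theorem}

\subsection{Discussion of theoretical results}

The failure probability in the first assertion of Theorem \ref{thm:main} cannot decay faster than exponentially. With probability at least $e^{-O(n)}$, each community contains a vertex that is isolated in every layer, and deleting that vertex from its community does not lower the score.

Theorem 3 of \citet{WPBN} assumes that $\delta_\ell$ is constant on $L_1$ and zero elsewhere, and considers three choices of $\gamma$. Theorem \ref{thm:joint} gives its conclusion about $\widehat B$, with zero error, in all three cases. For the layer set the position is as follows.
\begin{enumerate}
\item[(a)] If $\gamma\equiv1$, the definition of $H_\gamma$ shows that a layer set is optimal for $\widehat B$ exactly when it contains every layer with $Q_\ell(\widehat B)>0$. This is their part (a), up to ties.
\item[(b)] If $\gamma(j)=j$ and $\lambda_\ell$ is constant on $L_1$, then $L_1$ is the only maximizer of $\Lambda_\gamma$, so $\widehat L=L_1$ w.e.h.p. This is the conclusion of their part (b).
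\item[(c)] If $\gamma(j)=j^2$, a maximizer of $\Lambda_\gamma$ contains only layers with the largest $\lambda_\ell$, so $\widehat L\subseteq L_1$ w.e.h.p. This is their part (c).
\end{enumerate}
In (b), the published hypothesis that $\delta_\ell$ is constant on $L_1$ is not sufficient. Take $m=2$, $\pi_1=\pi_2=1/2$, and
\[
P_1=\begin{pmatrix}0.3&0.1\\0.1&0.3\end{pmatrix},\qquad
P_2=\begin{pmatrix}0.825&0.775\\0.775&0.825\end{pmatrix}.
\]
Here $\delta_1=\delta_2=0.08$, but $\lambda_1=0.4$ and $\lambda_2=0.1$. The values of $\Lambda_\gamma$ at $\{1\}$, $\{2\}$ and $\{1,2\}$ are $0.16$, $0.01$ and $0.125$. Thus w.e.h.p.\ $\widehat L=\{1\}\ne L_1$.

\section{Proofs}\label{sec:proofs}

The only probabilistic result we quote is the inequality of \citet[Theorem 2]{Hoeffding}: if $X_1,\dots,X_N$ are independent with values in $[0,1]$, and $a_1,\dots,a_N$ are real numbers, not all zero, then
\begin{equation}\label{eq:hoeffding}
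\Prob\Big(\sum_ia_i(X_i-\E X_i)\ge y\Big)\le\exp\Big(-\frac{2y^2}{\sum_ia_i^2}\Big)\qquad\text{for all }y>0.
\end{equation}
Let $p_i:=|C_i|/n$ and $\beta:=(\pi_1\pi_2)^2/5$. Since $p_i\to\pi_i$, we may assume throughout that $n$ is so large that $|C_1|,|C_2|\ge2$ and $(p_1p_2)^2/4\ge\beta$.

\subsection{Proof of Theorem \ref{thm:main}, and Supporting Lemmas}

\begin{definition}\label{def:lean}
Given $C\in\{C_1,C_2\}$, let $z_u:=\I(u\in C)-|C|/n$ and $z(B):=\sum_{u\in B}z_u$. A set $B$ \textbf{leans toward} $C$ if $|B|\ge2$ and $z(B)\ge0$. The \textbf{contrast} of such a set with $C$ is the array
\[
a_{uv}:=\sqrt{N_C/N_B}\;\I(u,v\in B)-\I(u,v\in C),\qquad u<v .
\]
\end{definition}

Replacing $C$ by the other community changes the sign of $z$. Hence the products $z_uz_v$ do not depend on the choice of $C$, and every set with at least two vertices leans toward one of the communities. The set $[n]$ leans toward both. By \eqref{eq:score},
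\begin{equation}\label{eq:difference}
n\sqrt{N_C}\,\big(Q_\ell(B)-Q_\ell(C)\big)=\sum_{u<v}a_{uv}M_\ell(u,v).
\end{equation}

\subsubsection{Sketch of the Proof of Theorem \ref{thm:main}}

Let $B$ lean toward $C$, at Hamming distance $k$. We bound \eqref{eq:difference} in three steps.
\begin{enumerate}
\item Up to a uniformly small error, $M_\ell(u,v)$ is the signal $\lambda_\ell z_uz_v$ plus independent centered noise (Lemma \ref{lem:rankone}).
\item The signal makes a negative contribution of order $nk$, while $\sum|a_{uv}|$ and $\sum a_{uv}^2$ are $O(nk)$ (Lemma \ref{lem:contrast}).
\item The chance that the noise offsets the signal is thus exponentially small in $nk$, and there are at most $n^k$ sets at distance $k$ (Lemma \ref{lem:compare}).
\end{enumerate}
So $C$ beats $B$ in each layer of $L$ separately, and hence in the score $H$.

\subsubsection{Supporting lemmas for the Proof of Theorem \ref{thm:main}}

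\begin{lemma}\label{lem:rankone}
Fix a layer $\ell$ and $t>0$. Let $\xi_{uv}:=x_\ell(u,v)-P_\ell(c_u,c_v)$, and define $R_{uv}$ by
\[
M_\ell(u,v)=\lambda_\ell z_uz_v+\xi_{uv}+R_{uv},\qquad u<v.
\]
Then w.e.h.p.\ the layer has at least one edge and $\max_{u<v}|R_{uv}|\le t$.
\end{lemma}

\begin{lemma}\label{lem:contrast}
Let $B$ lean toward $C$, and let $k=d_h(B,C)$. Then
\begin{enumerate}
\item $\sum_{u<v}|a_{uv}|\le2nk$ and $\sum_{u<v}a_{uv}^2\le4nk$;
\item $\sum_{u<v}a_{uv}z_uz_v\le-\beta nk$.
\end{enumerate}
\end{lemma}

These two lemmas are proved in Appendix \ref{app}. Together they give the comparison on which both theorems rest.

\begin{lemma}\label{lem:compare}
Fix a layer $\ell$ with $\delta_\ell\ge0$, and fix $t>0$. Then w.e.h.p., for both communities $C$ and all sets $B$ that lean toward $C$,
\[
Q_\ell(B)-Q_\ell(C)\le(3t-\beta\lambda_\ell)\,\frac{d_h(B,C)}{\sqrt{N_C}} .
\]
\end{lemma}

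\begin{proof}
The case $B=C$ is trivial, so let $k=d_h(B,C)\ge1$. By \eqref{eq:hoeffding} and part 1 of Lemma \ref{lem:contrast},
\[
\Prob\Big(\sum_{u<v}a_{uv}\xi_{uv}\ge tnk\Big)\le e^{-t^2nk/2}.
\]
At most $n^k$ sets lie at distance $k$ from a given community. The probability that this event occurs for some pair $(B,C)$ is therefore at most $2\sum_{k\ge1}(ne^{-t^2n/2})^k$, which is exponentially small. If it occurs for no pair, and the conclusion of Lemma \ref{lem:rankone} holds, then Lemma \ref{lem:contrast} gives, for every pair,
\[
\sum_{u<v}a_{uv}M_\ell(u,v)
=\sum_{u<v}a_{uv}\big(\lambda_\ell z_uz_v+\xi_{uv}+R_{uv}\big)
\le-\beta\lambda_\ell nk+tnk+2tnk .
\]
Now apply \eqref{eq:difference}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Apply Lemma \ref{lem:compare} to each $\ell\in L$, with $t=\beta\lambda_\ell/4>0$. We find that w.e.h.p.
\[
Q_\ell(B)<Q_\ell(C)\qquad\text{whenever $\ell\in L$, $B$ leans toward $C$, and $B\ne C$.}
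\]
Taking $B=[n]$ and using \eqref{eq:whole} shows that $Q_\ell(C)>0$ for both communities and all $\ell\in L$. In particular, sets with fewer than two vertices, whose score is zero, are not maximizers. Any other set $B\notin\{C_1,C_2\}$ leans toward some community $C$, which does not depend on the layer. Then $Q_\ell(B)_+<Q_\ell(C)$ for every $\ell\in L$, so $H(B,L)<H(C,L)$. This proves the first assertion.

Thus $\Prob(\mathtt{Error}(\widehat B)=0)\ge1-e^{-\alpha n}$ for some $\alpha>0$ and all large $n$. This implies \eqref{eq:main}, because $n^\eps(\log n)^{2-\eps}=o(n)$ when $\eps<1$. \qed

\subsection{Proof of Theorem \ref{thm:joint}}

Define the positive constants
\[
w_i:=\frac{\pi_i(1-\pi_i)^2}{\sqrt2},\qquad K:=\frac2{\min\{\pi_1,\pi_2\}},\qquad
\rho:=\frac12\min_{\ell\in L_1}\lambda_\ell\cdot\min\Big\{\beta,\frac{w_1}K,\frac{w_2}K\Big\},
\]
and fix a small $t>0$ with $3mt<\rho$. Constants implied by $O(\cdot)$ depend only on the model parameters and $\gamma$.

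Sum the decomposition in Lemma \ref{lem:rankone} over the pairs in $C_i$. On these pairs $z_uz_v=(1-p_i)^2$, and by \eqref{eq:hoeffding} the average of $\xi_{uv}$ lies in $[-t,t]$ w.e.h.p. Since $\sqrt{N_{C_i}}/n$ is at most $1$ and tends to $\pi_i/\sqrt2$, we have w.e.h.p.
\begin{equation}\label{eq:limit}
|Q_\ell(C_i)-\lambda_\ell w_i|\le3t\qquad\text{for all $\ell\in[m]$ and $i=1,2$.}
\end{equation}
Assume that \eqref{eq:limit} holds, and that the conclusion of Lemma \ref{lem:compare} holds in every layer. Then for all $L$,
\begin{equation}\label{eq:Hlimit}
H_\gamma(C_i,L)=w_i^2\Lambda_\gamma(L)+O(t).
\end{equation}

Let $B\ne C$ lean toward $C$, and put $\Delta:=d_h(B,C)/\sqrt{N_C}$, so that $0<\Delta\le K$ for large $n$. In every layer, Lemma \ref{lem:compare} gives $Q_\ell(B)_+-Q_\ell(C)_+\le3t\Delta$. For $\ell\in L_1$, the same lemma and \eqref{eq:limit} give
\[
Q_\ell(B)_+-Q_\ell(C)_+\le\max\{Q_\ell(B)-Q_\ell(C),\,-Q_\ell(C)\}\le-\rho\Delta .
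\]
As $3mt<\rho$, it follows that $H_\gamma(B,L)<H_\gamma(C,L)$ whenever $L$ meets $L_1$.

If $L$ is disjoint from $L_1$, then $Q_\ell(B)_+\le3t(1+K)$ for all $B$ and all $\ell\in L$, so $H_\gamma(B,L)=O(t^2)$. If $|B|\le1$, the score is zero. By \eqref{eq:Hlimit}, both kinds of pair score less than $(C_1,L_1)$ when $t$ is small enough. Hence $\widehat B\in\{C_1,C_2\}$. Finally, $\Lambda_\gamma$ takes only finitely many values, so for $t$ small enough \eqref{eq:Hlimit} forces $\widehat L$ to maximize it. \qed

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} never estimates the score of an individual set. It estimates differences of set modularities, in which the signal and the errors are both proportional to the Hamming distance. This is why one step can replace an induction over scales. The proof also uses nothing about $H$ except that it is strictly increasing in each $Q_\ell(B)_+$, and it does not use independence between layers.

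The assumption of two communities enters through the rank-one identity \eqref{eq:rankone}, and we make no claim about models with more communities or with overlap. As in \citet{WPBN}, the results concern global maximizers of the score, and not the output of the greedy search used in practice.

\appendix
\section{Proofs of Lemmas from Section \ref{sec:proofs}}\label{app}

\subsection{Proof of Lemma \ref{lem:rankone}}

We drop the index $\ell$. Let $\mu:=P\pi$ and $\zeta:=(\pi_2,-\pi_1)^T$. The symmetric $2\times2$ matrix $P-\mu\mu^T/\kappa$ annihilates $\pi$, so it is a multiple of $\zeta\zeta^T$. Since $\kappa P(1,1)-\mu_1^2=\pi_2^2\det P$, comparing the $(1,1)$ entries gives
\begin{equation}\label{eq:rankone}
P-\mu\mu^T/\kappa=\lambda\,\zeta\zeta^T .
\end{equation}
Let $y_u:=d(u)/n$, and let $\bar y$ be the average of the $y_u$. When $\bar y>0$, \eqref{eq:rankone} gives
\[
R_{uv}=\Big(\frac{\mu_{c_u}\mu_{c_v}}{\kappa}-\frac{y_uy_v}{\bar y}\Big)+\lambda\big(\zeta_{c_u}\zeta_{c_v}-z_uz_v\big).
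\]
The second term is deterministic and tends to zero uniformly in $u,v$, because $p_i\to\pi_i$. For the first, note that $|\E y_u-\mu_{c_u}|\le2/n$. Given any fixed $\theta>0$, inequality \eqref{eq:hoeffding} and a union bound over the $n$ vertices show that $\max_u|y_u-\mu_{c_u}|\le\theta$ w.e.h.p. On this event we also have $|\bar y-\kappa|\le\theta+1/n$. Since $\kappa>0$, the map $(y,y',y'')\mapsto yy'/y''$ is continuous at each of the points $(\mu_i,\mu_j,\kappa)$. So if $\theta$ is small enough and $n$ is large, then $\bar y>0$ and $|R_{uv}|\le t$ for all $u<v$. \qed

\subsection{Proof of Lemma \ref{lem:contrast}}

Write $r:=\sqrt{N_C/N_B}$.

\emph{Part 1.} A pair of vertices contained in exactly one of $B$ and $C$ has an endpoint in $B\triangle C$, so there are at most $nk$ such pairs. In particular $|N_C-N_B|\le nk$. Since $|r-1|\le|r^2-1|$,
\[
\sum_{u<v}|a_{uv}|\le|r-1|N_B+nk\le|N_C-N_B|+nk\le2nk .
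\]
Expanding the square and using $r^2N_B=N_C$, we then get
\[
\sum_{u<v}a_{uv}^2=2(N_C-rN_{B\cap C})=-2\sum_{u,v\in C:\,u<v}a_{uv}\le4nk .
\]

\emph{Part 2.} Let $q:=1-|C|/n$, so that $z_u=q$ on $C$ and $z_u=-(1-q)$ elsewhere. Then $z(B)\le q\min\{|B|,|C|\}$, and also
\[
z(B)=q|C|-q|C\setminus B|-(1-q)|B\setminus C|\le q|C|-q(1-q)k=q|C|\Big(1-\frac kn\Big).
\]
Because $z(B)\ge0$, these two bounds may be multiplied. With $s:=|B|/|C|$, the result is
\[
\frac{z(B)^2}{|B|^2}\le\frac{q^2(1-k/n)}{\max\{s,s^2\}} .
\]
For $j\ge2$, the ratio $\binom j2/j^2$ increases and $\binom j2/j^4$ decreases. Hence $\sqrt{N_B/N_C}\le\max\{s,s^2\}$, that is, $rN_B\le N_C\max\{s,s^2\}$. The Cauchy--Schwarz inequality $\sum_{u\in B}z_u^2\ge z(B)^2/|B|$ now yields
\[
r\sum_{u,v\in B:\,u<v}z_uz_v=\frac r2\Big(z(B)^2-\sum_{u\in B}z_u^2\Big)\le rN_B\,\frac{z(B)^2}{|B|^2}\le q^2N_C\Big(1-\frac kn\Big).
\]
The sum of $z_uz_v$ over the pairs in $C$ is exactly $q^2N_C$. Subtracting it, and using $N_C\ge|C|^2/4$ and $q|C|=p_1p_2n$, we conclude that
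\[
\sum_{u<v}a_{uv}z_uz_v\le-q^2N_C\,\frac kn\le-\frac{(p_1p_2)^2}4\,nk\le-\beta nk .
\]
This proves part 2. \qed

\end{document}
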